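# Modulation-Estimation for the Many-User Gaussian Multiple-Access Channel: Shannon's Bound Is Tight at High SNR If and Only If There Is at Least One Dimension per User

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $K$ users modulates a single uniform parameter onto $N$ dimensions of a Gaussian multiple-access channel (MAC), and the receiver estimates all the parameters under the mean square error (MSE) criterion. We study the many-user limit, in which $K\to\infty$ with $b=N/K$ and the energy per user $\mathcal E$ fixed, and $\mathcal E$ is then taken large. For equal energies and $b$ bounded away from zero, the optimal average MSE is $\exp\{-(1+o(1))\min[\mathcal E/6,\ b\log(1+\mathcal E/b)]\}$. If $b\ge1$ and the second term is the smaller one by a diverging margin, the optimal MSE is
$$\frac{1+o(1)}{2\pi e}\,(1+\mathcal E/b)^{-b}.$$
This is Shannon's bound with its exact constant. The 1.53 dB loss of scalar quantization thus disappears, although no transmitter sees more than one sample. For $b<1$ we prove a new converse, valid for any number of users and any energies: the MSE exceeds Shannon's bound by at least a factor larger than one that depends only on $b$. We also obtain the trade-off among finitely many classes of users in the many-user limit, and nearly matching bounds on the MSE exponents of finitely many weak users.

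## I. Introduction

In the single-user modulation-estimation problem [1, Ch. 8], a transmitter maps one real parameter to a signal of energy $\mathcal E$, and a receiver estimates the parameter in white Gaussian noise. The oldest lower bound on the MSE compares the rate-distortion function with the channel capacity [2]. We call it Shannon's bound. It is tight when long source blocks are encoded, but it can be very loose for a single sample. With unlimited bandwidth and unit noise variance it decays like $e^{-\mathcal E}$, while the optimal MSE has exponential order $e^{-\mathcal E/6}$.

Ünsal, Knopp and Merhav [3] carried this problem to the Gaussian MAC, as a model of sensors that occasionally report one analog measurement each. They asked which combinations of MSE's are achievable when the parameters are modulated separately and estimated jointly, and they gave outer bounds for two users. The networks that motivate the question contain many sensors, so we let the number of users grow. The question then has a sharp answer at high energy. In particular, the number of users can play the role of the source block length, provided that there are at least as many dimensions as users.

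### A. Related Work

For one user with unlimited bandwidth, the converse bounds of Goblick [2], Wyner and Ziv [4] and Cohn [5] led to Burnashev's determination of the MSE exponent [6]. Merhav [7] treated the large deviations of the error, and Weinberger and Merhav [8] bounded the exponent under a bandwidth constraint. Sending a quantizer index together with an analog residual is a standard hybrid technique [9]. Kleiner and Rimoldi [10] used it for a single sample and came within a polylogarithmic factor of Shannon's bound at high signal-to-noise ratio (SNR). Floor *et al.* [11] gave zero-delay schemes for the MAC with a constant gap at high SNR.

Digital transmission with a growing number of users was studied by Chen, Chen and Guo [12]. Our scaling is that of Polyanskiy [13]. He and Zadik *et al.* [14] observed that interference is almost free at low user density, and Hsieh *et al.* [15] gave efficient near-optimal codes. These results suggest the exponent that we find for equal energies. They do not give the constant, because scalar quantization followed by reliable digital transmission loses a factor $\pi e/6$ in MSE [16]. Wu and Verdú [17] found a threshold of one measurement per continuous sample in noisy compressed sensing. Their threshold concerns the order of the MSE and is present for joint encoders too. Ours concerns the constant and is caused by separate modulation.

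We classify decoding errors by the set of affected users, as in [18], [19] and [13]. We also borrow the leave-one-out idea of the cavity method [20].

### B. Contributions

Theorem 1 shows that, in the many-user limit at high energy, the MSE's are limited only by the single-user bound and by Shannon's bound for each group of classes. The single-user constraints are met in the exponent, and the constraints for proper groups within constant factors. For $b\ge1$, the constraint on all users together is met within a factor arbitrarily close to one, wherever the other constraints leave enough margin. The scheme superimposes a weak analog signal, which makes the estimation error Gaussian, on a random code for the quantizer index. The analog signal is designed to waste almost no capacity.

Theorem 2 shows that no modulators can do this when $N\le bK$ with $b<1$. Using Gaussian isoperimetry, we prove that each nearly Gaussian estimation error uses up a full dimension of the channel noise.

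Theorem 3 is a simpler complement in the regime of [3], where $K$ is fixed and $N\to\infty$. It determines the MSE exponent region within a factor $1-2\sqrt A$ when every user has SNR at most $A\le1/4$.

### C. Outline

Section II defines the models. Section III contains two single-user lemmas, and Section IV the main results. Section V evaluates the formulas and Section VI concludes. Two decoding lemmas are proved in the Appendix.

## II. Problem Formulation and Signal Models

Logarithms are natural, $h$ is differential entropy, $h_2$ is the binary entropy function and $Q$ is the Gaussian tail function. The noise $\mathbf z$ is a standard Gaussian vector, independent of the parameters.

### A. Single-user setting

Let $U$ be uniform on $[0,1)$ and let $\mathbf y=\mathbf x(U)+\mathbf z$, where $\|\mathbf x(u)\|^2\le\mathcal E$ for all $u$. Let $\mathrm{MSE}_{\rm s}(\mathcal E)$ be the infimum of the MSE over all dimensions, modulators and estimators. Burnashev's theorem [6] states that
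$$\lim_{\mathcal E\to\infty}-\frac1{\mathcal E}\log \mathrm{MSE}_{\rm s}(\mathcal E)=\frac16. \tag{1}$$
It does not matter here whether the MSE is averaged or maximized over $u$. Indeed, one can restrict a modulator to a compact set $G$ of measure $1/3$ on which the conditional MSE is at most twice its average, and reparametrize by the 3-Lipschitz map $u\mapsto3|G\cap[0,u]|$.

### B. Multi-user setting

Let $U_1,\dots,U_K$ be independent and uniform on $[0,1)$, and let
$$\mathbf y=\sum_{j=1}^K\mathbf x_j(U_j)+\mathbf z\in\mathbb R^N,\qquad \|\mathbf x_j(u)\|^2\le\mathcal E_j\quad\text{for all }u. \tag{2}$$
The modulators are deterministic and measurable. We write $\mathrm{MSE}_j=\mathbf E[U_j-\hat U_j(\mathbf y)]^2$.

To describe trade-offs, we divide the users into classes $a\in\mathcal J=\{1,\dots,J\}$. Class $a$ has a fraction $\kappa_a>0$ of the users and a fraction $\omega_a>0$ of the energy. If $\mathcal E$ is the average energy per user, each member of class $a$ has energy $\mathcal E_a=\omega_a\mathcal E/\kappa_a$.

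The vector $(D_1,\dots,D_J)$ is *achievable* at $(\mathcal E,b)$ if there are systems with $K\to\infty$, $N=\lceil bK\rceil$ and class sizes $K_a=\kappa_aK+o(K)$, in which the average MSE of class $a$ has limit superior at most $D_a$ for every $a$. The total SNR is $S=\mathcal E/b$. For $\mathcal A\subseteq\mathcal J$, put
$$r_a=\frac12\log\frac1{2\pi eD_a},\qquad C(\mathcal A)=\frac b2\log\Big(1+S\sum_{a\in\mathcal A}\omega_a\Big). \tag{3}$$

## III. Single-User Channel

This section prepares one tool for achievability and one for the converse.

### A. A modulator with nearly Gaussian error

Let $V,V'$ be independent and uniform on $[0,1)$, and let $\varphi:[0,1)\to\mathbb R^d$ be bounded. Put $\gamma=\sup\|\varphi\|^2$ and $\bar\gamma=\mathbf E\|\varphi(V)\|^2$. Let $I_0$ and $D_0$ be the mutual information and the minimum MSE for $V$ observed through $\varphi(V)+\mathbf z$. Define
$$\lambda=I_0+\tfrac12\log(2\pi eD_0),\qquad \chi(\sigma^2)=\log\mathbf E\,e^{\langle\varphi(V),\varphi(V')\rangle/\sigma^2},\qquad \beta(\sigma^2)=\chi(\sigma^2)+\frac{\gamma-\bar\gamma}{2\sigma^2}. \tag{4}$$
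The number $\lambda$ is the gap to the Shannon lower bound. The function $\beta$ will measure the capacity wasted by $\varphi$ in a Gaussian background of variance $\sigma^2$. Always $\beta(\sigma^2)\le2\gamma/\sigma^2$. The empty map, with $d=0$, has $I_0=\gamma=\beta=0$, $D_0=1/12$ and $\lambda=\frac12\log(\pi e/6)$.

**Lemma 1.** *Let $\eta>0$.*

*(a) There is a map with $d=1$ and $\lambda\le\eta$.*

*(b) There is a map with $\lambda\le\eta$ and $\beta(\sigma^2)\le\eta$ for all $\sigma^2\ge14$.*

*Proof.* Since $h(V+z/\ell)\to h(V)=0$ as $\ell\to\infty$, we may fix $\ell$ with $h(V+z/\ell)\le\eta/2$. The map $\varphi(v)=\ell v$ has $D_0\le\ell^{-2}$ and $I_0\le\log\ell+\eta/2-\frac12\log2\pi e$. This proves (a).

For (b), take $\gamma>\ell^2$, $n=\lceil e^{\gamma/13}\rceil$, and $2n$ orthonormal vectors $\mathbf a_i,\mathbf a_i'$, $0\le i<n$. With $i=\lfloor nv\rfloor$ and $t=\ell(nv-i)$, set
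$$\varphi(v)=\sqrt{\gamma-t^2}\,\mathbf a_i+t\,\mathbf a_i'.$$
Let $\gamma\to\infty$. The energy is constant, and signals with different $i$ are orthogonal. Hence $\beta(\sigma^2)\le\log(1+e^{\gamma/14}/n)\to0$ for $\sigma^2\ge14$.

Given $i$, the first coefficient varies by at most $\ell^2/\sqrt\gamma$. Therefore
$$I_0\le\log n+\Big(\log\ell+\frac\eta2-\frac12\log2\pi e\Big)+\frac{\ell^4}{2\gamma}.$$
Estimate $i$ by the largest coordinate along the vectors $\mathbf a_k$, read $t$ from the corresponding primed coordinate, and clip the estimate of $V$ to $[0,1]$. Since $3/13<1/4$,
$$D_0\le(n\ell)^{-2}+ne^{-(\gamma-\ell^2)/4}=(1+o(1))(n\ell)^{-2}.$$
Thus $\lambda\le\eta/2+o(1)$. ∎

### B. Near-equality in the Shannon lower bound

Near-equality in the Shannon lower bound means that the error is nearly Gaussian given the estimate. We need it to be nearly Gaussian given the parameter.

**Lemma 2.** *Consider a sequence of pairs $(U,\hat U)$, with $U$ uniform on $[0,1)$ and $D=\mathbf E(U-\hat U)^2$, along which $\frac12\log(2\pi eD)-h(U|\hat U)\to0$. Let $W=(U-\hat U)/\sqrt D$ and $G\sim\mathcal N(0,1)$. Then, for every bounded continuous $g$,*
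$$\mathbf E\big|\mathbf E[g(W)|U]-\mathbf Eg(G)\big|\to0.$$

*Proof.* Let $P$ be the law of $(U,\hat U)$, and $\tilde P$ the law of $(\hat U+\sqrt DG,\hat U)$ with $G$ independent of $\hat U$. The quantity assumed to vanish is the divergence of $P$ from $\tilde P$. By Pinsker's inequality, their total variation distance tends to zero.

In particular, the density $q$ of $U$ under $\tilde P$ converges in $L^1$ to the indicator of $[0,1)$. Since $q$ is $(1/D)$-Lipschitz and the indicator has a jump, $D\to0$. Completing the square gives, for every real $s$,
$$\tilde{\mathbf E}\big[e^{sW-s^2/2}\,\big|\,U=u\big]=\frac{q(u-s\sqrt D)}{q(u)}.$$
Under $\tilde P$, the mean distance of this ratio from 1 is $\|q(\cdot-s\sqrt D)-q\|_1$, which tends to zero.

By the continuity theorem for moment generating functions [21], the mean of $g$ under a law is as close as we wish to $\mathbf Eg(G)$ once the generating function of that law is close enough to $e^{s^2/2}$ on a suitable finite set of rationals. This proves the claim under $\tilde P$. The quantity in the claim equals $\sup_{|k|\le1}\mathbf E[k(U)(g(W)-\mathbf Eg(G))]$, so it changes by $o(1)$ when $\tilde P$ is replaced by $P$. ∎

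## IV. Multiple-Access Channel

### A. The region of achievable MSE's

We first record two classical outer bounds. For every set $T$ of users, the Gaussian maximum entropy bound, applied to the errors and to the channel output, gives
$$\sum_{j\in T}\frac12\log\frac1{2\pi e\,\mathrm{MSE}_j}\le I(U_T;\mathbf y|U_{T^c})\le\frac N2\log\Big(1+\frac1N\sum_{j\in T}\mathcal E_j\Big). \tag{5}$$
Revealing the other parameters gives $\mathrm{MSE}_j\ge\mathrm{MSE}_{\rm s}(\mathcal E_j)$. By Jensen's inequality and (1), every achievable vector satisfies
$$\sum_{a\in\mathcal A}\kappa_ar_a\le C(\mathcal A)\quad(\mathcal A\subseteq\mathcal J),\qquad r_a\le\frac{\mathcal E_a}{12}+o(\mathcal E)\quad(\mathcal E\to\infty). \tag{6}$$
Our first main result is a matching inner bound.

**Theorem 1.** *Fix $J$, $(\kappa_a)$, $(\omega_a)$ and $\varepsilon,b_0\in(0,1]$. Put $\lambda_b=0$ for $b\ge1$ and $\lambda_b=\frac12\log(\pi e/6)$ for $b<1$. There is $\Lambda<\infty$ such that, for all $\mathcal E$ and all $b\ge b_0$, the vector $(D_1,\dots,D_J)$ is achievable at $(\mathcal E,b)$ whenever*
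$$\Lambda\le r_a\le\mathcal E_a/12-\Lambda\qquad(a\in\mathcal J), \tag{7}$$
$$\sum_{a\in\mathcal A}\kappa_ar_a\le C(\mathcal A)-\Lambda\qquad(\emptyset\ne\mathcal A\subsetneq\mathcal J), \tag{8}$$
$$\sum_{a\in\mathcal J}\kappa_ar_a\le C(\mathcal J)-\lambda_b-\varepsilon. \tag{9}$$

*Proof.* A *constant* is a positive number that depends only on the quantities fixed in the first sentence of the theorem, and so not on $\Lambda$, $\mathcal E$, $b$ or $(D_a)$. By (7), $\mathcal E_a\ge24\Lambda$, so the energies are large when $\Lambda$ is. Here and in the Appendix, $o(\cdot)$ and "with high probability" (w.h.p.) refer to $K\to\infty$ with everything else fixed.

*1) Modulators.* Let $\eta=\varepsilon/20$, and let $d^*$ be the dimension of the map in Lemma 1(b). We take $\varphi$ from Lemma 1(b) if $b\ge d^*$, from Lemma 1(a) if $1\le b<d^*$, and empty if $b<1$. Then $dK\le N$ and $\lambda\le\lambda_b+\eta$, and $\gamma$, $I_0$ and $1/D_0$ are bounded by constants. For large $\Lambda$,
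$$\beta(\sigma^2)\le\eta\quad\text{whenever }S\ge16\text{ and }\sigma^2\ge7S/8. \tag{10}$$
In the first case this is Lemma 1(b). In the second it follows from $\beta\le2\gamma/\sigma^2$ and $S\ge\mathcal E/d^*$. In the third, $\beta=0$.

Set $M_a=\lceil e^\eta\sqrt{D_0/D_a}\,\rceil$ and $R_a=\log M_a+I_0$. Since $r_a\ge\Lambda$, rounding adds at most $\eta$ to $\log M_a$ for large $\Lambda$. Hence $R_a\le r_a+\lambda_b+3\eta\le r_a+1$. For all $a$ and all nonempty proper $\mathcal A$ we obtain
$$R_a\le\frac{\mathcal E_a}{12}-\Lambda+1,\qquad\sum_{a\in\mathcal A}\kappa_aR_a\le C(\mathcal A)-\Lambda+1,\qquad\sum_{a\in\mathcal J}\kappa_aR_a\le C(\mathcal J)-17\eta. \tag{11}$$
In particular,
$$\log M_a\le\frac{\mathcal E}{2\kappa_a}\cdot\frac{\log(1+S)}S. \tag{12}$$

Let $\tilde{\mathcal E}_a=\mathcal E_a-\gamma-\eta$, which is at least $15\mathcal E_a/16$ for large $\Lambda$. For each user $j$ of class $a$, draw $M_a$ independent codewords $\mathbf c_j(m)\sim\mathcal N(0,(\tilde{\mathcal E}_a/N)\mathbf I_N)$. The user splits its parameter into the independent uniform variables
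$$m_j=\lfloor M_aU_j\rfloor,\qquad V_j=M_aU_j-m_j.$$
It sends $\mathbf c_j(m_j)$ with $\varphi(V_j)$ added to the $j$-th block of $d$ coordinates. Thus
$$\mathbf y=\sum_j\mathbf c_j(m_j)+\mathbf w,\qquad\mathbf w=\mathbf f+\mathbf z,\qquad\mathbf f=(\varphi(V_1),\dots,\varphi(V_K),0,\dots,0). \tag{13}$$

*2) Decoding the indices.* Let $p$ be the density of $\mathbf w$. The *joint decoder* maximizes $p(\mathbf y-\sum_j\mathbf c_j(m_j'))$ over $(m_j')$. The following two lemmas are proved in the Appendix. Their probabilities include the random codebook, and both assume that $\Lambda$ exceeds a suitable constant.

**Lemma 3.** *There is a constant $L$ such that w.h.p. the joint decoder errs for at most $LK/\mathcal E$ users. The same holds if one user's codeword is omitted from (13) and from the decoder.*

**Lemma 4.** *There are a constant $L'$ and decisions $\tilde m_j$ such that, uniformly over the users $j$ of class $a$,*
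$$\Pr\{\tilde m_j\ne m_j\}\le p_a+o(1),\qquad\text{where}\quad p_a=M_ae^{-\mathcal E_a'/4},\quad\mathcal E_a'=\frac{\tilde{\mathcal E}_a}{1+L'/b}.$$

We claim that $\mathcal E_a'/12-\log M_a\to\infty$ as $\Lambda\to\infty$, uniformly in $\mathcal E$, $b$ and $(D_a)$. Since $b\ge b_0$, we have $\mathcal E_a'\ge c\,\mathcal E$ for a constant $c$. If $S$ exceeds a suitable constant $S_0$, then (12) gives $\log M_a\le c\,\mathcal E/24$, and the claim follows. If $S\le S_0$, then $\mathcal E_a-\mathcal E_a'\le\gamma+\eta+L'\mathcal E_a/b$ is bounded by a constant, and the claim follows from (11). Consequently,
$$M_a^2p_a\to0\qquad\text{and}\qquad\mathcal EM_ap_a\le\mathcal Ee^{-c\mathcal E/12}\to0\qquad\text{uniformly as }\Lambda\to\infty. \tag{14}$$

*3) Choice of a codebook.* There are $O(K)$ codewords. W.h.p. each has energy $\tilde{\mathcal E}_a+o(1)$ and has norm $o(1)$ on its user's block, so the energy constraints hold.

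An $N\times n$ standard Gaussian matrix has norm at most $2\sqrt N+\sqrt n$ with probability at least $1-e^{-N/2}$ [22]. So w.h.p. the matrix of all codewords of class $a$ has squared norm at most a constant times $\mathcal EM_a$.

For large $K$, Markov's inequality shows that, with probability at least $1/2$, the codebook gives every class $a$ an average error probability of at most $4Jp_a$. Fix a codebook with all these properties. The residual $\mathbf e=\sum_j(\mathbf c_j(m_j)-\mathbf c_j(\tilde m_j))$ then satisfies
$$\mathbf E\|\mathbf e\|^2\le\text{const}\cdot K\sum_a\mathcal EM_ap_a.$$

*4) Estimation.* Let $\psi(\mathbf v)=\mathbf E[V|\varphi(V)+\mathbf z=\mathbf v]$. Its gradient is the conditional covariance of $V$ and $\varphi(V)$, so $\psi$ is $\sqrt\gamma$-Lipschitz. The receiver applies $\psi$ to the $j$-th block of $\mathbf y-\sum_i\mathbf c_i(\tilde m_i)=\mathbf w+\mathbf e$. It calls the result $\hat V_j$ and outputs $\hat U_j=(\tilde m_j+\hat V_j)/M_a$. With subscripts denoting blocks,
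$$|\hat U_j-U_j|\le\frac{|\psi(\mathbf w_j)-V_j|+\sqrt\gamma\,\|\mathbf e_j\|}{M_a}+\mathbb 1\{\tilde m_j\ne m_j\}.$$
By Minkowski's inequality, the square root of the average MSE of class $a$ is at most
$$\frac1{M_a}\Big[\sqrt{D_0}+\sqrt{\gamma\,\mathbf E\|\mathbf e\|^2/K_a}+\sqrt{4JM_a^2p_a}\Big].$$
For large $\Lambda$, (14) makes this at most $e^\eta\sqrt{D_0}/M_a\le\sqrt{D_a}$. ∎

### B. An outer bound for fewer dimensions than users

A single encoder that saw all the parameters could approach Shannon's bound at high SNR for every $b$, by vector quantization. Separate modulators cannot.

**Theorem 2.** *For every $b\in(0,1)$ there is $c(b)>0$ such that every system (2) with $N\le bK$ satisfies*
$$\Big(\prod_{j=1}^K\mathrm{MSE}_j\Big)^{1/K}\ge\frac{e^{c(b)}}{2\pi e}\Big(1+\frac1N\sum_{j=1}^K\mathcal E_j\Big)^{-N/K}. \tag{15}$$

*Proof.* We may assume that $\hat U_j=\mathbf E[U_j|\mathbf y]$. Write $\mathbf U=(U_1,\dots,U_K)$, and define the nonnegative numbers
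$$\delta_j=\tfrac12\log(2\pi e\,\mathrm{MSE}_j)-h(U_j|\mathbf y,U_{<j}),\qquad\delta_j'=\tfrac12\log(2\pi e\,\mathrm{MSE}_j)-h(U_j|\mathbf y,U_{>j}).$$
The chain rule, applied in both orders, gives
$$\sum_j(\delta_j+\delta_j')=\sum_j\log(2\pi e\,\mathrm{MSE}_j)+2I(\mathbf U;\mathbf y). \tag{16}$$
The vectors $\boldsymbol\xi_j=\mathbf E[\mathbf z|\mathbf y,U_{\le j}]-\mathbf E[\mathbf z|\mathbf y,U_{<j}]$ are martingale increments, so
$$\sum_j\mathbf E\|\boldsymbol\xi_j\|^2\le\mathbf E\|\mathbf z\|^2=N. \tag{17}$$
We shall prove that, along any sequence of systems and users,
$$\delta_j+\delta_j'\to0\quad\Longrightarrow\quad\liminf\mathbf E\|\boldsymbol\xi_j\|^2\ge1. \tag{18}$$
Granting this, there is $\delta>0$, depending only on $b$, such that $\delta_j+\delta_j'\le\delta$ implies $\mathbf E\|\boldsymbol\xi_j\|^2\ge\sqrt b$. By (17), at most $\sqrt bK$ users satisfy this condition. The left side of (16) is therefore at least $(1-\sqrt b)\delta K$, and (5) gives (15) with $c(b)=(1-\sqrt b)\delta$.

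To prove (18), write $D=\mathrm{MSE}_j$, $F=\mathbf E[U_j|\mathbf y,U_{<j}]$ and $F'=\mathbf E[U_j|\mathbf y,U_{>j}]$.

*1) The estimate hardly depends on the other users.* The maximum entropy bound gives $\mathbf E(U_j-F)^2\ge De^{-2\delta_j}$. By orthogonality, $\mathbf E(F-\hat U_j)^2\le2\delta_jD$. Likewise, $\mathbf E(F'-\hat U_j)^2\le2\delta_j'D$.

Known signals can be subtracted from the channel output. Therefore $F=f(\mathbf y')$, where
$$\mathbf y'=\sum_{i\ge j}\mathbf x_i(U_i)+\mathbf z,\qquad f(\mathbf y')=\mathbf E[U_j|\mathbf y'].$$
Thus $F$ is a function of $(U_{\ge j},\mathbf z)$, and in the same way $F'$ is a function of $(U_{\le j},\mathbf z)$. This is where separate modulation is used.

By independence, the best $L^2$ approximation of $F$ by a function of $(U_{\le j},\mathbf z)$ is $\bar F=\mathbf E[F|U_j,\mathbf z]$. Hence $\mathbf E(F-\bar F)^2\le\mathbf E(F-F')^2$. It follows that $\hat U_j$, $F$ and $\bar F$ are within $o(\sqrt D)$ of one another in $L^2$.

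*2) The noise alone makes the error Gaussian.* Since $h(U_j|\hat U_j)\ge h(U_j|\mathbf y,U_{<j})$, Lemma 2 applies to $(U_j,\hat U_j)$. Let $g$ be bounded and Lipschitz. By step 1, the conclusion of that lemma remains true when $\hat U_j$ is replaced by $\bar F$. For a function of $(U_j,\mathbf z)$, conditioning on $U_j$ is the same as conditioning on $\mathbf U$. Applying step 1 again, we find that $W=(U_j-F)/\sqrt D$ satisfies $\mathbf E[g(W)|\mathbf U]\to\mathbf Eg(G)$ in $L^1$. Hence
$$\Pr\{W>t|\mathbf U\}\to Q(t)\quad\text{in probability, for every }t. \tag{19}$$

*3) Isoperimetry.* Define the continuous function $\mathcal I$ on $[0,1]$ by $\mathcal I(Q(t))=e^{-t^2/2}/\sqrt{2\pi}$. The Gaussian isoperimetric inequality, in its coarea form [23], [24], states that every smooth Lipschitz $k:\mathbb R^N\to\mathbb R$ satisfies
$$\mathbf E\|\nabla k(\mathbf z)\|\ge\int\mathcal I(\Pr\{k(\mathbf z)>t\})\,dt.$$
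The signals are bounded, so $f$ is smooth and Lipschitz. Apply the inequality to $W$, as a function of $\mathbf z$ with $\mathbf U$ fixed, and average over $\mathbf U$. By (19) and Fatou's lemma,
$$\liminf\frac{\mathbf E\|\nabla f(\mathbf y')\|}{\sqrt D}\ge\int\mathcal I(Q(t))\,dt=1.$$
On the other hand, $\boldsymbol\xi_j=\mathbf E[\mathbf z|\mathbf y',U_j]-\mathbf E[\mathbf z|\mathbf y']$, and differentiating the posterior mean gives
$$\nabla f(\mathbf y')=-\mathrm{Cov}(U_j,\mathbf z|\mathbf y')=-\mathbf E[(U_j-F)\boldsymbol\xi_j|\mathbf y'].$$
By the Cauchy–Schwarz inequality, $\mathbf E\|\nabla f(\mathbf y')\|\le(D\,\mathbf E\|\boldsymbol\xi_j\|^2)^{1/2}$. This proves (18). ∎

For a single class, let $D^*(\mathcal E,b)$ be the infimum of the achievable MSE's. Shannon's bound is $D_{\rm Sh}=(1+\mathcal E/b)^{-b}/(2\pi e)$.

**Corollary 1.** *Let $\mathcal E\to\infty$, with $b=b(\mathcal E)$ bounded away from zero.*

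*(a) $-\log D^*=(1+o(1))\min\{\mathcal E/6,\ b\log(1+\mathcal E/b)\}$.*

*(b) If $b\ge1$ and $\mathcal E/6-b\log(1+\mathcal E/b)\to\infty$, then $D^*/D_{\rm Sh}\to1$.*

*(c) If $b<1$ is fixed, then $1<\liminf D^*/D_{\rm Sh}\le\limsup D^*/D_{\rm Sh}\le\pi e/6$.*

*In particular, for fixed $b$, the ratio $D^*/D_{\rm Sh}$ tends to 1 if and only if $b\ge1$.*

*Proof.* Apply Theorem 1 with $r_1=\min\{\mathcal E/12-\Lambda,\ C(\mathcal J)-\lambda_b-\varepsilon\}$, which exceeds $\Lambda$ for large $\mathcal E$. Letting $\varepsilon\to0$ gives the upper bounds on $D^*$. The lower bounds follow from (6) and, in (c), from Theorem 2 with $(1+b)/2$ in place of $b$. ∎

### C. MSE exponents for a fixed number of users

Now fix $K$, put $\mathcal E_j=NA_j$ and let $N\to\infty$. Let $\mathcal R$ be the set of nonnegative vectors $(\epsilon_j)$ for which $\mathrm{MSE}_j\le e^{-N\epsilon_j+o(N)}$ is attainable for all $j$ simultaneously. A set used as a subscript denotes a sum over that set. Define
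$$\mathcal O=\{(\epsilon_j):\ 0\le\epsilon_j\le A_j/6\ \text{ for all }j,\quad\epsilon_T\le\log(1+A_T)\ \text{ for all }T\}.$$

**Theorem 3.** *If $A=\max_jA_j\le1/4$, then $(1-2\sqrt A)\,\mathcal O\subseteq\mathcal R\subseteq\mathcal O$, whatever the number of users.*

*Proof.* The outer bound follows from (1) and (5). For the inner bound, let $(\epsilon_j)\in\mathcal O$, $\delta=2\sqrt A$ and $R_j=(1-\delta)\epsilon_j/2$. Quantize $U_j$ uniformly to $\lceil e^{NR_j}\rceil$ levels and use independent Gaussian codebooks. By Gallager's random coding bound [18], for every $\rho\in[0,1]$ the probability that the maximum likelihood decoder errs exactly on $T$ has exponent at least
$$\frac\rho2\log\Big(1+\frac{A_T}{1+\rho}\Big)-\rho R_T\ \ge\ \rho\Big(\frac C{1+\rho}-R_T\Big),\qquad C=\tfrac12\log(1+A_T).$$
Conditioning the codewords on the energy constraints, and choosing one code for all $T$, cost only factors independent of $N$. We have $R_T\le(1-\delta)\min\{C,A_T/12\}$, and there are three cases.

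- If $A_T\le2\delta$, take $\rho=1$. Then $C/2\ge(1-\delta)A_T/4\ge3R_T$, so the exponent is at least $2R_T$.
- If $2\delta<A_T<6$, take $\rho=\delta/2$. Since $C\ge0.16A_T$, the exponent is at least $0.076\rho A_T\ge0.076\delta^2>A/6$.
- If $A_T\ge6$, the same $\rho$ gives at least $\delta^2C/4>A/6$.

In each case the exponent is at least $2R_j$ for every $j\in T$. Hence $\mathrm{MSE}_j\le e^{-2NR_j+o(N)}$. ∎

## V. Numerical Results

Fix the total SNR $S$ and let $\mathcal E\to\infty$ in the many-user limit. For one class, the MSE exponent per unit energy is $\min\{1/6,\ \log(1+S)/S\}$. The two terms are equal at $S^*\approx17.5$, or 12.4 dB. Below $S^*$, sharing the channel does not reduce the exponent. Above $S^*$, Corollary 1(b) gives the MSE itself within a factor $1+o(1)$.

For two classes of equal size and energy, let $\mu_a$ be the limit of $-(\log D_a)/\mathcal E$. Theorem 1 and (6) give the following regions.

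| $S$ | Bound on each $\mu_a$ | Bound on $\mu_1+\mu_2$ |
|---|---|---|
| 10 | 0.1667 (single user) | inactive |
| 30 | 0.1667 (single user) | 0.2289 |
| 100 | 0.0786 (class capacity) | 0.0923 |

In the interior of the sloping side of the last two regions, the optimal trade-off is $\sqrt{D_1D_2}=(1+o(1))D_{\rm Sh}$.

## VI. Conclusion

In the many-user limit at high energy, the single-user bound and Shannon's bounds together determine the MSE exponents of uniform parameters. For equal energies and a fixed number $b$ of dimensions per user, Shannon's bound is attained with its exact constant precisely when $b\ge1$.

Several constants remain undetermined. For $b<1$, the loss is positive and at most 1.53 dB, and our proof gives no explicit value of $c(b)$. We have not found the constants near the corners of the region, nor the subexponential factor where the single-user bound is active. The exact region for two users at a general SNR is not settled here.

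## VII. Appendix

### A. Proof of Lemma 3

The *type* of a set $T$ of users is the vector $\theta$, where $\theta_a$ is the fraction of class $a$ that lies in $T$. There are at most $(K+1)^J$ types. Put
$$s(\theta)=S\sum_a\omega_a\theta_a,\qquad H(\theta)=\sum_a\kappa_ah_2(\theta_a),\qquad\Phi(\theta)=\frac b2\log(1+s(\theta))-\sum_a\kappa_a\theta_aR_a.$$
With $\tilde S_a=K_a\tilde{\mathcal E}_a/N$, put also
$$\sigma^2=1+\sum_a\theta_a\tilde S_a,\qquad\tau=\sum_a\theta_a(1-\theta_a)\tilde S_a.$$
All $o(\cdot)$ terms below are uniform in $T$.

Let $\mathbf c_T=\sum_{j\in T}\mathbf c_j(m_j)$, and let $p_T$ be the density of $\mathbf w+\mathbf c_T$. Condition on the indices, the transmitted codewords and $\mathbf w$. An index vector that is wrong exactly on $T$ has expected likelihood $p_T(\mathbf w+\mathbf c_T)$. By Markov's inequality, it is selected with probability at most $e^{-i_T}$, where
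$$i_T=\log p(\mathbf w)-\log p_T(\mathbf w+\mathbf c_T).$$

*1) A uniform lower bound on $i_T$.* Let $x$ be $\sqrt K$ plus the logarithm of the number of sets of type $\theta$, so that $x\le KH(\theta)+o(K)$. If each $T$ is assigned an event of probability at most $e^{-x}$, then w.h.p. none of these events occurs. We use three estimates.

First, the law of large numbers gives, w.h.p.,
$$\log p(\mathbf w)=-KI_0-\tfrac N2\log2\pi e+o(K).$$

Second, let $g_\sigma$ be the $\mathcal N(0,\sigma^2\mathbf I_N)$ density. The ratio $p_T/g_\sigma$ factorizes over the blocks. On a block with value $\mathbf v$, its factor is $\mathbf E\exp\{(\langle\varphi(V),\mathbf v\rangle-\|\varphi(V)\|^2/2)/\sigma^2\}$, whose mean under $p_T$ is $e^{\chi(\sigma^2)}$. By Markov's inequality, w.h.p. for all $T$,
$$\log p_T(\mathbf w+\mathbf c_T)\le\log g_\sigma(\mathbf w+\mathbf c_T)+K\chi(\sigma^2)+x.$$

Third, let $\mathbf c^{(a)}$ be the sum of the transmitted codewords of class $a$. Write
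$$\mathbf w+\mathbf c_T=\mathbf v+\mathbf n,\qquad\mathbf v=\mathbf w+\sum_a\theta_a\mathbf c^{(a)}.$$
Then $\mathbf n\sim\mathcal N(0,\tau\mathbf I_N)$ is independent of $\mathbf w$ and the class sums. The law of large numbers, applied to the inner products of these $J+1$ vectors, shows that w.h.p.
$$\mu:=\|\mathbf v\|^2+N\tau=N\sigma^2+K\bar\gamma+o(K)\quad\text{for all }\theta.$$
For $t>0$,
$$\log\mathbf E\big[e^{-t\|\mathbf v+\mathbf n\|^2}\big|\mathbf v\big]=-\frac N2\log(1+2t\tau)-\frac{t\|\mathbf v\|^2}{1+2t\tau}\le-t\mu+2t^2\tau\mu.$$
Hence, w.h.p. for all $T$, we have $\|\mathbf w+\mathbf c_T\|^2\ge\mu-2t\tau\mu-x/t$. We take $t=\nu/\sigma^2$, where
$$\nu=\min\{\omega_{\min}/32,\ \eta/(2+2\gamma)\}.$$

Combining the three estimates gives
$$\frac{i_T}K\ge\frac b2\log\sigma^2+\frac{\bar\gamma}{2\sigma^2}-I_0-\chi(\sigma^2)-\frac{\nu b\tau}{\sigma^2}-\frac\eta2-\Big(1+\frac1{2\nu}\Big)H(\theta)-o(1).$$
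We now replace $\sigma^2$ and $\tau$ by their limits as $K\to\infty$, and write $s=s(\theta)$. Then
$$\tfrac{15}{16}(1+s)\le\sigma^2\le1+s\le\sigma^2+(\gamma+\eta)/b.$$
It follows that
$$\frac b2\log\sigma^2\ge\frac b2\log(1+s)-\frac{\gamma+\eta}{2\sigma^2},\qquad\frac{b\tau}{\sigma^2}\le2B(\theta),\quad\text{where }B(\theta)=\frac{bS\sum_a\omega_a\theta_a(1-\theta_a)}{1+s}.$$
The number of index vectors whose error set has type $\theta$ is at most $\exp\{K[H(\theta)+\sum_a\kappa_a\theta_a(R_a-I_0)]+o(K)\}$. When the three estimates hold, an error set of type $\theta$ therefore has conditional probability at most $e^{-K\Psi(\theta)+o(K)}$, where
$$\Psi=\Phi-2\nu B-\eta-\beta(\sigma^2)-\Gamma,\qquad\Gamma(\theta)=\Big(1-\sum_a\kappa_a\theta_a\Big)I_0+\Big(2+\frac1{2\nu}\Big)H(\theta).$$
It remains to prove that $\Psi\ge\eta$ whenever $\theta_{\max}\ge L/\mathcal E$.

*2) The term $2\nu B$.* By (11), $\Phi\ge0$ at the vertices of $[0,1]^J$, and $\sum_a\kappa_a\theta_aR_a\le bs/12$. If $S\le1$, then $\Phi\ge bs(\frac12\log2-\frac1{12})\ge B/4$.

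If $S\ge1$, let $\mathcal A$ contain each $a$ independently with probability $\theta_a$, and put $X=(1+s(\mathbf 1_{\mathcal A}))/(1+s)$. Then $\mathbf EX=1$ and $X\le(1+S)/(1+s)$. Since $X-1-\log X\ge(X-1)^2/(2\max\{1,X\})$,
$$\Phi(\theta)\ge\Phi(\theta)-\mathbf E\Phi(\mathbf 1_{\mathcal A})=\frac b2\,\mathbf E[X-1-\log X]\ge\frac{b(1+s)}{4(1+S)}\mathrm{Var}X\ge\frac{\omega_{\min}}8B(\theta).$$
In both cases $2\nu B\le\Phi/2$, and so
$$\Psi\ge\Phi/2-(\eta+\beta(\sigma^2)+\Gamma). \tag{20}$$
The term in parentheses is bounded by a constant $L_0$. Thus $\Psi\ge\eta$ wherever $\Phi\ge2L_0+2$.

*3) Positivity.* Choose a constant $\delta\le1/16$ such that $\Gamma\le\eta$ when $\theta_{\min}\ge1-\delta$. The function $\Phi$ is concave, and $\theta=\int_0^1\mathbf 1_{\{a:\theta_a>u\}}\,du$. Hence (11) gives
$$\Phi(\theta)\ge(\theta_{\max}-\theta_{\min})(\Lambda-1)+17\eta\,\theta_{\min}\ge0. \tag{21}$$

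*Case 1: $\theta_{\min}\ge1-\delta$.* If $S\ge16$, then $\sigma^2\ge(15/16)^2S\ge7S/8$, so $\beta\le\eta$ by (10). By (20) and (21), $\Psi\ge7\eta-3\eta$. If $S<16$, then $\Phi\ge bs(\frac1{32}\log17-\frac1{12})\ge\mathcal E/220$, which exceeds $2L_0+2$ for large $\Lambda$.

*Case 2: $\theta_{\max}-\theta_{\min}\ge\delta/2$.* By (21), $\Phi\ge2L_0+2$ for large $\Lambda$.

*Case 3: all other $\theta$.* Here $u:=\theta_{\max}\le u_0:=1-\delta/2$. Let $s'=s(\theta/u)$, so that $s'\ge\omega_{\min}S$. Since $\Phi(\theta/u)\ge0$,
$$\sum_a\kappa_a\theta_aR_a\le\frac{bu}2\min\{\log(1+s'),\ s'/6\}.$$
The ratio $u\min\{\log(1+s'),s'/6\}/\log(1+us')$ increases with $u$. At $u=u_0$ it is a continuous function of $s'$, smaller than 1, with limits $1/6$ at zero and $u_0$ at infinity. It is therefore at most $1-c'$ for a constant $c'$. For $u\ge L/\mathcal E$ we obtain
$$\Phi\ge\frac{c'b}2\log\Big(1+\frac{\omega_{\min}L}b\Big)\ge\frac{c'b_0}2\log\Big(1+\frac{\omega_{\min}L}{b_0}\Big).$$
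This exceeds $2L_0+2$ for a suitable constant $L$.

Summing over the types proves the first claim. Omitting one codeword changes one class size by one and affects only the $o(K)$ terms. ∎

### B. Proof of Lemma 4

Fix a user $j$ of class $a$. Put $A=\tilde{\mathcal E}_a/N$ and $\tilde{\mathbf z}=\mathbf z+\mathbf c_j(m_j)$. Run the joint decoder for the other users as though $\mathbf c_j(m_j)$ were absent, and subtract the decoded codewords from $\mathbf y$. The result is $\mathbf y^{(j)}=\tilde{\mathbf z}+\mathbf f+\mathbf e'$, where $\mathbf e'$ is caused by the wrong decisions. Define
$$\tilde m_j=\arg\max_m\langle\mathbf c_j(m),\mathbf y^{(j)}\rangle.$$

We first show that there is a constant $L_1$ such that, w.h.p.,
$$\|\tilde{\mathbf z}\|^2=N+o(N),\qquad\|\mathbf f+\mathbf e'\|^2\le L_1K,\qquad\langle\tilde{\mathbf z},\mathbf y^{(j)}\rangle\ge N/2. \tag{22}$$
These events depend only on $\tilde{\mathbf z}$, the parameters and the other users' codebooks, and $\tilde{\mathbf z}$ is independent of the latter two. The divergence of its law from that of $\mathbf z$ is at most $NA^2/4\to0$. It therefore suffices to prove (22) with $\mathbf z$ in place of $\tilde{\mathbf z}$, in which case Lemma 3 applies.

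By that lemma, w.h.p. $\mathbf e'$ belongs to a family of at most $e^{K\zeta}$ vectors, one for each pattern of at most $LK/\mathcal E$ errors, where
$$\zeta=h_2(L/\mathcal E)+(L/\mathcal E)\max_a\log M_a.$$
By (12), $\zeta$ is bounded by a constant, and it tends to zero when both $\mathcal E$ and $S$ tend to infinity. Each vector of the family is independent of $\mathbf z$ and has law $\mathcal N(0,v\mathbf I_N)$ with $v\le L_2K/N$, for a constant $L_2$.

Use the bound $\Pr\{\chi_N^2>2N+3x\}\le e^{-x}$ [25] and the Gaussian tail bound, both at level $x=2K\zeta$. A union bound gives, w.h.p.,
$$\|\mathbf e'\|^2\le L_2K(2+6\zeta/b_0),\qquad\langle\mathbf z,\mathbf e'\rangle\ge-3K\sqrt{L_2\zeta}.$$
We have $3\sqrt{L_2\zeta}\le b/3$ whenever $b$ exceeds a suitable constant. For smaller $b$, the same inequality holds for large $\Lambda$, because $\mathcal E$ and $S$ are then both large. Finally, $\|\mathbf f\|^2\le\gamma K$, and $\langle\mathbf z,\mathbf f\rangle=o(K)$ w.h.p. This proves (22).

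On the event (22), the angle $\alpha$ between $\tilde{\mathbf z}$ and $\mathbf y^{(j)}$ is acute, and for large $K$,
$$\tan^2\alpha\le\frac{\|\mathbf f+\mathbf e'\|^2\,\|\tilde{\mathbf z}\|^2}{\langle\tilde{\mathbf z},\mathbf y^{(j)}\rangle^2}\le\frac{5L_1}b.$$
Condition on $\tilde{\mathbf z}$, the parameters and the other codebooks. This fixes $\mathbf y^{(j)}$. The transmitted codeword then has law $\mathcal N\big(\frac A{1+A}\tilde{\mathbf z},\frac A{1+A}\mathbf I_N\big)$, and the other codewords of user $j$ remain independent with law $\mathcal N(0,A\mathbf I_N)$.

For $m\ne m_j$, the component of $\mathbf c_j(m_j)-\mathbf c_j(m)$ along $\mathbf y^{(j)}$ is thus Gaussian, with mean $A\|\tilde{\mathbf z}\|\cos\alpha/(1+A)$ and variance at most $2A$. It is nonpositive with probability at most
$$\exp\Big\{-\frac{A\|\tilde{\mathbf z}\|^2\cos^2\alpha}{4(1+A)^2}\Big\}\le\exp\Big\{-\frac{\tilde{\mathcal E}_a}{4(1+5L_1/b)}\Big\}+o(1).$$
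A union bound over $m$ proves the lemma with $L'=5L_1$. Uniformity in $j$ follows from the symmetry of the ensemble within each class. ∎
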